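# An optimal trade-off between speed and tightness for Dynamic Time Warping lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor search under Dynamic Time Warping (DTW) relies on cheap lower bounds. A succession of these, including LB_Keogh, LB_Improved, LB_Petitjean and LB_Webb, has improved tightness in experiments, but all can return zero on distant series. We determine how tight a bound can be guaranteed to be for a given amount of computation. Let the series have length $\ell$, let the window be $w$, and let the alignment cost be the $p$-th power of any metric, with $p\ge1$. For every $1\le\alpha\le\ell$, the new deterministic bound LB_Box lies between $\mathrm{DTW}/\alpha$ and $\mathrm{DTW}$. Its running time is $\ell+(\ell/\alpha)\min\{w,\ell/\alpha^{1/p}\}$, up to logarithms and an arbitrarily small power of $\alpha$. We prove unconditionally that no valid bound that accesses the series through pairwise distances can be faster, up to the same factors. For squared costs, the best guarantee that such a bound can give in nearly linear time is therefore essentially $1/\min\{w,\ell^{2/3}\}$.

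## 1. Introduction

Dynamic Time Warping compares two time series by aligning their elements in order and adding up the costs of the aligned pairs [1]. For length $\ell$ and window $w$, the standard computation takes $\Theta(\ell w)$ time. Search algorithms avoid much of this work by first computing a lower bound and discarding candidates whose bound is already too large.

Lower bounds are judged by their speed and their *tightness*, the ratio of the bound to the true distance. Much effort has gone into raising tightness while keeping the running time independent of $w$ [2–6]. Webb and Petitjean [5] presented LB_Petitjean as the tightest bound then known with this complexity. Their work suggests two questions. How tight can such a bound be? And how much tightness does additional computation buy?

This paper answers both questions in the worst case, for bounds computed from pairwise distances. The answer is given by the function

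$$
T(\alpha)=\ell+\frac{\ell}{\alpha}\,\min\Big\{w,\ \frac{\ell}{\alpha^{1/p}}\Big\}. \tag{1}
$$

A new bound, LB_Box, has tightness at least $1/\alpha$ on every input and takes time $\alpha^\varepsilon T(\alpha)$, up to logarithmic factors, for any fixed $\varepsilon>0$ (Theorem 2). Conversely, tightness $1/\alpha$ requires $\Omega(T(\alpha))$ distance evaluations, even if each series may be preprocessed without limit (Theorem 3). Ignoring the small factors just mentioned, there are three consequences.

- When $\ell\ge w^{1+1/p}$ and $\alpha\le w$, a bound that is $\alpha$ times faster than DTW can guarantee tightness $1/\alpha$, and no more.
- In time independent of the window, the best guarantee is $1/\min\{w,\ell^{p/(p+1)}\}$.
- In exact nearest neighbor search, a candidate that is $\rho$ times more distant than the nearest neighbor can be dismissed in time $T(\rho)\le\ell+\ell w/\rho$.

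LB_Box applies to univariate and multivariate series, with absolute or squared costs. The matching limit is proved with multivariate series and does not constrain algorithms that inspect coordinates. The constants are large, and we make no claim of practical speed.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 develops a subroutine, which Section 5 uses to construct LB_Box. Section 6 proves the matching limit. Section 7 applies the bound to nearest neighbor search.

## 2. Problem description

Let $A=\langle A_1,\dots,A_\ell\rangle$ and $B=\langle B_1,\dots,B_\ell\rangle$ take values in a metric space with distance $d$. The *cell* $(i,j)$ lies in row $i$ and column $j$. It has distance $d(A_i,B_j)$ and cost $\delta(A_i,B_j)=d(A_i,B_j)^p$, for a fixed $p\geq1$. Exponents below 1 reduce to $p=1$, because such a power of a metric is again a metric.

A *path* is a sequence of cells with steps $(1,0)$, $(0,1)$ or $(1,1)$. Its *cost* is the sum of the costs of its cells, and its *width* is their largest distance. An *$r$-path* is a path of width at most $r$.

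For $1\le w<\ell$, the *window* is the set of cells with $|i-j|\le w$. A *warping path* runs from $(1,1)$ to $(\ell,\ell)$ inside the window. $\mathrm{DTW}_w(A,B)$ is the least cost of a warping path.

For series $P$ and $Q$ of any lengths, $F(P,Q)$ denotes the least width of a path from the first cell of $P\times Q$ to the last, with no window. This is the discrete Fréchet distance, and it satisfies the triangle inequality [7]. Subseries are always contiguous.

Arithmetic operations, powers and evaluations of $d$ take unit time. Constants may depend on $p$ and $\varepsilon$, and $\tilde O$ hides powers of the logarithm of the input length.

## 3. Key existing bounds

LB_Keogh [2] charges each element of $A$ for its distance from the envelope of $B$, that is, from the range of values that $B$ takes within the window. LB_Improved [3] adds charges for elements of $B$, and LB_Enhanced [4] treats the ends of the series more carefully. LB_Petitjean and LB_Webb [5] strengthen and combine these ideas. BGLB [6] derives similar charges from an edge cover problem. None of these bounds has a positive worst-case tightness.

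**Observation 1.** *Let $A$ repeat $0,1,2$ and let $B$ repeat $0,2,1$, each $n$ times. Pad both ends of both series with $\max\{3,k\}$ zeros, where $k$ is the parameter of LB_Enhanced. For every $w\ge1$, all the bounds above equal zero, while $\mathrm{DTW}_w(A,B)\ge n$.*

*Proof.* Each series lies inside the envelope of the other, and their ends agree, so all charges vanish. In $B$, a 1 is never directly followed by a 2. Hence, each time a path steps from a 1 of $A$ to the following 2, one of the two cells costs at least 1. ∎

Worst-case results have mostly concerned DTW without a window. Exact computation needs essentially quadratic time under the Strong Exponential Time Hypothesis [8, 9]. For $p=1$, Kuszmaul [10] gives an $O(\alpha)$-approximation in time $\tilde O(\ell^2/\alpha)$ over certain tree metrics, and a randomized version for polynomially bounded integers. Under the Gap Block Disjointness Hypothesis, Wang [11] excludes deterministic near-linear $\ell^\beta$-approximations for $\beta<1/3$, even for values in $\{0,1,2\}$. We know of no earlier bound for squared costs that is polynomially faster than $\mathrm{DTW}_w$ and has a guarantee depending only on $w$.

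Our construction builds on recent work on the Fréchet distance. Cheng, Huang and Zhang [12] obtained a subquadratic constant-factor approximation by replacing pieces of one curve with *surrogates* taken from the other. Huang, Wang and Zhang [13] reached time $O(n^{1+\varepsilon})$ by applying this idea recursively, and Katz [14] gave a related recursion. Section 4 uses the same scheme, for which we claim no novelty. We need it for all pairs of boundary cells at once, so we prove that form in full.

The proof in Section 6 adapts Gorbachev's argument for weighted edit distance [15], which hides cheap cells on a rarely inspected diagonal.

## 4. Reachability networks

Consider a rectangle $P\times Q$, and let $N=|P|+|Q|$. Its *sources* are the cells in its first row or first column. Its *targets* are the cells in its last row or last column.

An *$(r,\rho)$-network* is a directed graph with an input vertex for each source and an output vertex for each target, subject to two conditions:

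- if an $r$-path runs from $s$ to $t$, then input $s$ reaches output $t$;
- if input $s$ reaches output $t$, then a $\rho$-path runs from $s$ to $t$.

**Observation 2 (gluing).** *Partition a set $Z$ of cells into rectangles, each with an $(r,\rho)$-network. Add an edge from output $t$ to input $s$ whenever $t\to s$ is a step between different rectangles. The resulting graph satisfies both conditions for paths inside $Z$.*

*Proof.* A path enters each rectangle at a source and leaves it at a target. Conversely, a concatenation of $\rho$-paths is a $\rho$-path. ∎

The next observation uses the familiar crossing argument for monotone paths [16, 12].

**Observation 3 (shrinking).** *An $(r,\rho)$-network of size $g$ can be replaced by one of size $O(N\log N)$ in time $O(g+N\log N)$.*

*Proof.* Order the sources by their offsets $j-i$, which are distinct, and order the targets likewise. Call a target *active* if some input reaches it.

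For each source $s$, find the first and last targets that it reaches, $t_s^-$ and $t_s^+$, if there are any. This takes linear time: search backwards from the targets in increasing order, skipping visited vertices, and then repeat in decreasing order.

The new network lets $s$ reach exactly the active targets from $t_s^-$ to $t_s^+$. A balanced binary tree over the active targets achieves this with $O(\log N)$ edges per source. No reachable pair is lost.

It remains to check the new pairs. Suppose $t_s^-<t<t_s^+$, and some $s'\neq s$ reaches $t$ in the old network. If $s'<s$, take $\rho$-paths from $s'$ to $t$ and from $s$ to $t_s^-$. Extend both by diagonal rays outside the rectangle. On each extended curve, the offset is a continuous function of $i+j$. The two curves change order, so they meet, and they can only do so within the rectangle. Distinct steps meet only at cells, so the paths share a cell. Splicing them there gives a $\rho$-path from $s$ to $t$. If $s'>s$, use $t_s^+$ instead. ∎

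**Theorem 1.** *For every $\varepsilon>0$ there is a constant $\gamma\ge1$ such that, given $P$, $Q$ and $r>0$, an $(r,\gamma r)$-network of size $O(N\log N)$ can be built deterministically in time $O(N^{1+\varepsilon})$.*

*Proof.* Fix an integer $c>\max\{1,4/\varepsilon\}$ and let $b=2\lceil N^{1/c^2}\rceil$. For $1\le k\le c^2$, we construct a *level $k$ index* for a series $X$ and a threshold $r$. Given subseries $P$ and $Q$ of $X$, each with at most $b^k$ elements, the index returns an $(r,\gamma_kr)$-network of size $\tilde O(b^k)$. Let $u_k|X|$ bound the time to build it and let $t_kb^k$ bound the time for a query. Every series that we index has length $O(N)$.

For $k\le c$, a query forms the graph of all cells of distance at most $r$ and shrinks it. Thus $\gamma_k=1$, $u_k=O(1)$ and $t_k=\tilde O(b^c)$. Now let $k>c$.

**Preprocessing.** Choose *anchors* in $X$ greedily. The first element is an anchor, and each further anchor is the next element at distance more than $2r$ from the previous anchor. Let $Y$ be the series of anchors. Let $\pi(x)$ be the position in $Y$ of the last anchor at or before position $x$. Then $d(X_x,Y_{\pi(x)})\le2r$, and so

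$$
F\big(X[x..y],\,Y[\pi(x)..\pi(y)]\big)\le 2r\qquad\text{for all }x\le y. \tag{2}
$$

Put $\sigma=3\gamma_{k-1}r$. Build two indexes:

- $\mathcal I$, of level $k-1$, for the concatenation $XY$ with threshold $3r$;
- $\mathcal J$, of level $k-c$, for $Y$ with threshold $3r+\sigma$.

Cut $Y$ into *atoms* of exactly $b^{k-c}$ elements, ignoring any remainder. Use $\mathcal J$ to store a network for every ordered pair of atoms, equal or not, that lie in a common subseries of at most $b^k$ elements. Each atom belongs to $O(b^c)$ such pairs.

**Tracks.** Consider a query $(P,Q)$. We treat the sources in the first row. Exchanging $P$ and $Q$ treats those in the first column, and we take the union of the two graphs.

Let $P'$ be the image of $P$ under $\pi$, with rows numbered from 1. Take an $r$-path from the first row of $P\times Q$ to a target, apply $\pi$ to its rows, and delete repeated cells. We call the result a *track*. It is a $3r$-path in $P'\times Q$.

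At most one step that increases the row of a track can land in any given column. Otherwise two consecutive anchors would both be within $r$ of one element of $Q$.

Let $L=b^{k-1}/2\ge2$. Cut $Q$ into at most $2b$ pieces of at most $L$ elements. For each piece $K$, call $P'\times K$ a *strip*. Within a strip, the row of a track rises by at most $L$. A track *crosses* the strip if it meets both its first and last columns.

**Finding surrogates.** A *surrogate* for $K$ is a subseries $S$ of $P'$ with $F(S,K)\le\sigma$. We find one for every strip that some track crosses.

Let $R_h$ consist of rows $(h-1)L+1$ to $(h+1)L$ of $P'$, so far as they exist. Process the strips from left to right with a counter $h$, initially 1. For the current piece $K$, do the following.

1. While $h\geq1$, query $\mathcal I$ for $R_h\times K$. If an input in the first column reaches an output in the last column, their rows delimit a surrogate; record it and leave the loop. Otherwise, or if $R_h$ is empty, decrease $h$ by 1.
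2. Increase $h$ by 2.

We claim that, when work on a strip begins, every track meeting its first column first does so in a row at most $hL$. This is true for the first strip.

Suppose it holds for the current strip. A crossing track that enters in rows $(h'-1)L+1,\dots,h'L$ stays in $R_{h'}$, so a query with counter $h'$ would succeed. Hence, after step 1, every crossing track enters in a row at most $hL$. In particular, if no surrogate is found, then $h=0$ and no track crosses.

A track that continues into the next strip either crosses the current one or starts inside it in row 1. It therefore enters the next strip in a row at most $(hL+1)+L+1\le(h+2)L$. A track that starts in the first column of the next strip does so in row 1. This proves the claim.

There is at most one successful query per strip, and every failure decreases a counter whose total increase is $O(b)$. As in Knuth–Morris–Pratt matching [17], this bounds the total number of queries, here by $O(b)$.

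**A graph for each strip.** The part of a track inside a strip is of at least one of three kinds.

1. *It starts in row 1.* Then it lies in $R_1\times K$. One query to $\mathcal I$ covers all such parts.
2. *It ends in the last row.* Then it lies in the last $2L$ rows. One more query to $\mathcal I$ covers these parts.
3. *It crosses from row $x$ to row $y$.* Then we have a surrogate $S$, and $F(P'[x..y],S)\le3r+\sigma$.

For the third kind, we build a network for $P'\times S$ with threshold $3r+\sigma$. Each of $P'$ and $S$ consists of whole atoms and at most two shorter remnants. The networks for pairs of whole atoms are stored, since $S$ lies inside $P'$. The pairs involving a remnant need $O(b^c)$ queries to $\mathcal J$. Gluing gives a graph of size $\tilde O(b^{k+c})$.

We use the first and last columns of $S$ in place of those of $K$. If row $x$ of the first column reaches row $y$ of the last, the triangle inequality gives

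$$
F(P'[x..y],K)\le\rho,\qquad\text{where }\rho=\gamma_{k-c}(3r+\sigma)+\sigma .
$$

Attach these networks in parallel to the corresponding inputs and outputs of the strip.

**Assembly.** Glue the strips. The resulting graph connects the two ends of every track, and every pair that it connects is joined by a $\rho$-path in $P'\times Q$.

Attach the first-row sources and the targets of $P\times Q$ to their images under $\pi$. By (2), every connected pair is joined by a $(\rho+2r)$-path in $P\times Q$. Add the graph for the first-column sources and shrink. This answers the query with

$$
\gamma_k=3\gamma_{k-c}(1+\gamma_{k-1})+3\gamma_{k-1}+2 .
$$

**Running time.** A query makes $O(b)$ calls to $\mathcal I$ and $O(b^{c+1})$ calls to $\mathcal J$, and does $\tilde O(b^{k+c+1})$ further work. Therefore

$$
t_k=O(t_{k-1}+b\,t_{k-c})+\tilde O(b^{c+1}),\qquad
u_k\le 2u_{k-1}+u_{k-c}+O(b^c\,t_{k-c}).
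$$

The number of levels is constant, so induction gives $t_k=\tilde O(b^{c+1+k/c})$ and $u_k=\tilde O(b^{2c+1+k/c})$.

Finally, take $X=PQ$ and $k=c^2$, so that $N\le b^k=O(N)$. Building the index and making one query takes time $\tilde O(Nb^{3c+1})=\tilde O(N^{1+4/c})$, which is $O(N^{1+\varepsilon})$. Set $\gamma=\gamma_{c^2}$. ∎

## 5. The LB_Box lower bound

LB_Box divides the cost matrix into boxes of side $m$ and charges a path for its widest cell in each box. This loses a factor $O(m)$, but it allows each box to be processed in time close to its perimeter. Two further reductions yield the second term of the minimum in (1). We merge nearby elements, and we omit boxes that no cheap path can visit.

### 5.1. Boxes and tiles

Fix a power of two $m\le\ell$ and a trial value $\tau>0$. Put

$$
r=(m\tau/\ell)^{1/p},\qquad \Delta=4\ell r/m^{1/p}.
$$

Cut each series into *blocks* of $m$ elements, of which the last may be shorter. Cut each block greedily into *segments*: a segment continues as long as its elements are within $r$ of its first element, its *head*. Let $n_a$ be the number of segments in block $a$.

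A *box* is the product of a block of $A$ and a block of $B$. A *tile* is the product of a segment of $A$ and a segment of $B$. The distance of any cell in a tile is within $2r$ of the distance between the two heads.

Let $V_i^A=\sum_{u<i}d(A_u,A_{u+1})$, and define $V_j^B$ likewise. The *range* of a block is the interval between the values of $V$ at its first and last elements. The range of block $a$ has length at least $(n_a-1)r$. Ranges of different blocks in the same series have disjoint interiors.

The next observation plays the role of the band on run counts in [10].

**Observation 4.** *Every cell $(i,j)$ of a warping path of cost at most $\tau$ satisfies $|V_i^A-V_j^B|\le\Delta$.*

*Proof.* In a step from $(i,j)$ to $(i',j')$, the increments of $V^A$ and $V^B$ differ by at most $d(A_i,B_j)+d(A_{i'},B_{j'})$. The path has fewer than $2\ell$ cells. By Hölder's inequality, the accumulated difference is at most $2(2\ell)^{1-1/p}\tau^{1/p}\le\Delta$. ∎

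A box is *live* if it meets the window and its two ranges are at distance at most $\Delta$. A live box is *inner* if it lies wholly inside the window, and is a *border* box otherwise. Each row of boxes contains $O(1)$ border boxes.

**Observation 5.** *The live boxes $(a,a')$ can be listed in time $O(T(m))$, and the sum of $n_a+n_{a'}$ over them is $O(T(m))$.*

*Proof.* The number of boxes meeting the window is

$$
O\big((\ell/m)\min\{1+w/m,\ \ell/m\}\big)=O(T(m)),
$$

so we can inspect them all. Since $n_a,n_{a'}\le m$, the sum is $O(\ell+\ell w/m)$. It remains to show that it is also $O(\ell+\ell^2/m^{1+1/p})$. By symmetry and the count of boxes, it suffices to bound the sum of $n_{a'}-1$.

Fix $a$, with range $[v,v']$. Consider the blocks $a'$ for which $(a,a')$ is live and $n_{a'}\ge2$. Their ranges have positive length and fall into three groups.

- At most eight contain one of the points $v-\Delta$, $v$, $v'$ and $v'+\Delta$. They contribute at most $8m$.
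- Those inside $(v-\Delta,v)$ or $(v',v'+\Delta)$ contribute at most $2\Delta/r$.
- The rest lie inside $(v,v')$. A given $a'$ does so for at most one $a$, so this group contributes at most $\ell$ over all $a$.

Summing over the $O(\ell/m)$ choices of $a$ gives $O(\ell+\ell\Delta/(mr))=O(\ell+\ell^2/m^{1+1/p})$. ∎

### 5.2. A weighted graph for the trial value

Let $r_e=2^er$ for $e=0,\dots,E$, where $E=O(\log\ell)$ is the first index with $r_E^p\ge\tau$. Give level $e$ the *price* $\phi_e$, where $\phi_0=0$ and $\phi_e=r_{e-1}^p$ for $e\ge1$.

**Observation 6.** *In total time $\tilde O(m^\varepsilon T(m))$, we can build a graph for every live box and every level $e$, with inputs and outputs labeled by tiles, that has the following properties.*

*(a) Suppose the part of a warping path inside the box has width at most $r_e$ and runs from tile $\theta$ to tile $\theta'$. Then an input labeled $\theta$ reaches an output labeled $\theta'$.*

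*(b) Suppose an input labeled $\theta$ reaches an output labeled $\theta'$. Then a $5\gamma r_e$-path, inside both the box and the window, runs from a cell of $\theta$ to a cell of $\theta'$.*

*Proof.* For an inner box $(a,a')$, apply Theorem 1 to the two series of heads, with threshold $3r_e$. An $r_e$-path projects to a path on the heads of width at most $r_e+2r\le3r_e$, which gives (a). A path on the heads lifts to a path through the corresponding tiles, by passing through the last cell of each. This raises its width by at most $2r$, which gives (b). The time is $O(m^\varepsilon(n_a+n_{a'}))$.

For a border box, use the original elements. Divide the box recursively into four squares, clipped to the matrix. Keep a square when it lies inside the window, and discard it when it misses the window. Only $O(m/s)$ squares of side $s$ meet the two edges of the window, so $O(m/s)$ squares of that side are kept.

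Apply Theorem 1 with threshold $r_e$ to each kept square, glue the networks, and label their inputs and outputs by tiles. Observation 2 gives (a) and (b). The time is $\tilde O(m^{1+\varepsilon})$.

There are $O(\ell/m)$ border boxes, and Observation 5 bounds the total time for the inner boxes. ∎

We combine these graphs as follows. Create vertices $\mathrm{in}(\theta)$ and $\mathrm{out}(\theta)$ for each tile that is used as a label.

- Join $\mathrm{in}(\theta)$ to each level $e$ input labeled $\theta$, with weight $\phi_e$.
- Join each output labeled $\theta$ to $\mathrm{out}(\theta)$.
- For tiles in different boxes, join $\mathrm{out}(\theta)$ to $\mathrm{in}(\theta')$ if some step inside the window leads from a cell of $\theta$ to a cell of $\theta'$. Each $\theta$ has at most three candidates $\theta'$, and each is checked in constant time.

Only edges of the first kind carry weight. Let $G(\tau)$ be the shortest distance from the in-vertex of the tile of $(1,1)$ to the out-vertex of the tile of $(\ell,\ell)$, or $\infty$ if there is no such route. Dijkstra's algorithm computes it in time $\tilde O(m^\varepsilon T(m))$.

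**Observation 7.** *Let $D=\mathrm{DTW}_w(A,B)$ and $C=6(9\gamma)^p(4+2^p)$.*

*(i) $\min\{G(\tau),\tau\}\le D$.*

*(ii) If $G(\tau)\le\tau$, then $D\le Cm\tau$.*

*Proof.* For (i), we may assume $D\le\tau$. By Observation 4, an optimal warping path visits only live boxes. Let $f$ be the width of its part in one box, so that $f\le r_E$. The first level $e$ with $r_e\ge f$ has price at most $f^p$, which is at most the cost of that part. Observation 6(a) now gives $G(\tau)\le D$.

For (ii), take a route of weight at most $\tau$. It visits at most $2\lceil\ell/m\rceil\le4\ell/m$ boxes, using one level in each. Observation 6(b) supplies a path in each box, and the edges between boxes supply single steps. These fragments, together with the cells $(1,1)$ and $(\ell,\ell)$, link up only at the level of tiles. We must join them without leaving the window.

The window is closed under coordinatewise maximum, and so is every tile. Suppose cells $x\le y$ lie in the window and in the same tile. Moving diagonally and then straight joins them in fewer than $m$ steps, inside both the tile and the window. Hence any two window cells $x$ and $y$ of a tile are joined by a *walk* of fewer than $2m$ moves: go forward from $x$ to $\max(x,y)$, and then backward to $y$.

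Insert these walks between the fragments. We obtain a walk from $(1,1)$ to $(\ell,\ell)$ inside the window, with at most $6m$ cells in each box, counted with repetition. It may move backward inside a tile, but it never returns to an earlier segment of either series.

Replace each cell of the walk by the coordinatewise maximum of all cells up to that point. The new cell lies in the window and in the same tile as the cell it replaces. Each coordinate now increases by 0 or 1 at every move. Deleting repetitions therefore leaves a warping path.

In a box used at level $e$, every tile on the walk contains a cell of distance at most $5\gamma r_e$. All its cells thus have distance at most $5\gamma r_e+4r\le9\gamma r_e$. Since $r_e^p\le r^p+2^p\phi_e$, the warping path costs at most

$$
6m(9\gamma)^p\Big(\frac{4\ell}{m}\,r^p+2^p\tau\Big)=Cm\tau. \qquad ∎
$$

### 5.3. Choosing the trial values

It remains to find a trial value near $D/(Cm)$, with no assumption on the range of the distances. A *step length* is the distance between two consecutive elements of $A$ or of $B$.

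**Algorithm 1: $\mathrm{LB\_Box}^{\alpha}_w(A,B)$**

1. If $\alpha<2C$, return $\mathrm{DTW}_w(A,B)$, computed by dynamic programming. Otherwise let $m$ be the power of two with $2Cm\le\alpha<4Cm$.
2. Sort the set consisting of the step lengths, $0$ and $\infty$. Call a finite positive value $x$ *small* if $G(x^p)>x^p$. Declare $0$ to be small and $\infty$ not to be.
3. Find consecutive values $g<g'$ in this set such that $g$ is small and $g'$ is not. Binary search does this, even if smallness is not monotone.
4. Cut both series into *runs* at every step of length greater than $g$. Let $M$ be the largest distance between the first elements of the $t$-th runs of $A$ and $B$, over all $t$ for which both runs exist.
5. Return the largest value of $\min\{G(\tau),\tau\}$ over all $\tau=2^zx^p$, where $x\in\{g,g',M\}$ is finite and positive and $z$ is an integer with $|z|\le(p+1)\log_2(4\ell)$. Return $0$ if there is no such $x$.

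**Theorem 2.** *Fix $p\ge1$ and $\varepsilon>0$. For every metric, every window and every $1\le\alpha\le\ell$,*

$$
\frac{\mathrm{DTW}_w(A,B)}{\alpha}\ \le\ \mathrm{LB\_Box}^{\alpha}_w(A,B)\ \le\ \mathrm{DTW}_w(A,B).
$$

*The bound is computed deterministically in time $\tilde O(\alpha^\varepsilon T(\alpha))$.*

*Proof.* If $\alpha<2C$, the result is exact and takes time $O(\ell w)=O(T(\alpha))$. Otherwise the algorithm evaluates $G$ at $O(\log\ell)$ values, and $T(m)=O(T(\alpha))$. This gives the running time. Observation 7(i) gives the right-hand inequality.

For the left-hand inequality, assume $D=\mathrm{DTW}_w(A,B)>0$. Let $f$ be the least width of a warping path, so that $f^p\le D\le2\ell f^p$. Observation 7 also gives $g^p\le D\le Cm\,(g')^p$. There are three cases.

- If $f\ge g'/3$, then $3^{-p}\le D/(g')^p\le\ell$.
- If $f\le4\ell g$, then $1\le D/g^p\le2\ell(4\ell)^p$.
- Otherwise $2f<g'-g$. In any step of a warping path of width $f$, the distances moved in $A$ and in $B$ differ by at most $2f$. Each is either at most $g$ or at least $g'$, so the path begins new runs in the two series simultaneously. It follows that $M\le f\le M+2\ell g\le M+f/2$. Hence $1\le D/M^p\le2^{p+1}\ell$.

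Since $2Cm\le\ell$, in each case step 5 tries a value $\tau$ with

$$
D/(2Cm)\le\tau<D/(Cm).
$$

Observation 7(ii) forces $G(\tau)>\tau$. The returned value is therefore at least $\tau\ge D/\alpha$. ∎

## 6. The limit on tightness

Call an algorithm *distance based* if it learns about the series only by evaluating $d$ on pairs of their elements. We give it all distances within $A$ and within $B$ for free. This allows any distance-based preprocessing of each series separately. We count only evaluations of the form $d(A_i,B_j)$, and allow unlimited further computation.

The algorithm is *valid* if, on every input, its output is at most $\mathrm{DTW}_w(A,B)$ with probability 1. Validity is what ensures that a search never discards the true nearest neighbor. LB_Box is valid and distance based.

**Theorem 3.** *Let $\ell\ge8$ and $\alpha\geq1$. Suppose a valid distance-based algorithm, possibly randomized, has expected output at least $\mathrm{DTW}_w(A,B)/\alpha$ for all series in Euclidean space $\mathbb R^{2\ell}$. Then on some input its expected number of evaluations is at least*

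$$
\frac{1}{256\cdot8^p}\cdot\frac{\ell}{\alpha}\,\min\Big\{w,\ \frac{\ell}{\alpha^{1/p}}\Big\}.
$$

*A deterministic such algorithm also needs $\ell$ evaluations on some input, and hence $\Omega(T(\alpha))$ in the worst case.*

*Proof.* Take orthonormal vectors $x_1,\dots,x_\ell,y_1,\dots,y_\ell$, and set

$$
h_i=\min\{i-1,\ \ell-i\}/\ell,\qquad A_i=h_ix_i,\qquad B_j=h_jy_j .
$$

Every cell in row $i$ has distance between $h_i$ and 1. At least $\ell/2$ rows have $h_i\ge1/8$, so

$$
\mathrm{DTW}_w(A,B)\ge\ell/(2\cdot8^p). \tag{3}
$$

Fix an integer $s$ with $0\le s\le w$. Consider an execution that evaluates $q$ cells and returns $\lambda$. For some $t\in\{0,\dots,s\}$, it evaluates at most $q/(s+1)$ cells of the diagonal $j=i+t$.

For every unevaluated cell $(i,i+t)$, replace $y_{i+t}$ by $x_i$. Call the modified series $B'$. Its directions are still orthonormal, so its internal distances are those of $B$. Its distances to $A$ change only at the selected cells. With the same random choices, the algorithm therefore returns $\lambda$ on $(A,B')$ as well. Only finitely many series $B'$ can arise, so validity gives $\lambda\le\mathrm{DTW}_w(A,B')$ with probability 1.

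Consider the warping path that follows the first row to $(1,1+t)$, the diagonal to $(\ell-t,\ell)$, and the last column to $(\ell,\ell)$. Since $A_1=B'_\ell=0$, its cells in the first row and last column have distance at most $t/\ell$. An unevaluated diagonal cell has distance $|h_i-h_{i+t}|\le t/\ell$. An evaluated one costs at most 1. Hence

$$
\lambda\le 2\ell\,(s/\ell)^p+\frac{q}{s+1}. \tag{4}
$$

Choose $s=\lfloor\min\{w,\ \ell/(64\alpha^{1/p})\}\rfloor$. The first term in (4) is then at most $\ell/(4\cdot8^p\alpha)$. Taking expectations and using (3) gives

$$
\mathbb E[q]\ge\frac{(s+1)\,\ell}{4\cdot8^p\,\alpha},
$$

which proves the first claim.

For the second claim, run a deterministic algorithm on $A_i=B_i=x_i$. Its output is 0. If it leaves some cell $(i,i)$ unevaluated, replace $B_i$ by $y_i$. No other distance changes, so the output is still 0, although $\mathrm{DTW}_w$ is now positive. ∎

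**Corollary 1.** *Let $\omega=\min\{w,\ell^{p/(p+1)}\}$. Tightness $1/\omega$ can be guaranteed in time $\tilde O(\ell w^\varepsilon)$. For any $u\ge1$, a valid distance-based algorithm that makes at most $u\ell$ evaluations has worst-case tightness $O(u/\omega)$.*

*Proof.* Since $T(\omega)\le2\ell$, the first statement follows from Theorem 2. For the second, put $s=\lfloor\omega\rfloor$ in (4). Then $(s/\ell)^p\le1/\omega$, so $\lambda\le(2+u)\ell/\omega$. Compare this with (3). ∎

## 7. On cascading in nearest neighbor search

Webb and Petitjean [5] identify cascades of increasingly strong bounds as a direction for further work. LB_Box gives a cascade with a guaranteed cost.

Given a query $A$ and a set of candidates, compute LB_Box for each candidate, with $\alpha$ equal to the largest power of two not exceeding $w$. Then repeatedly select the candidate with the smallest current bound. If its parameter is $\alpha=1$, return it. Otherwise halve its parameter and recompute its bound.

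**Corollary 2.** *Suppose the nearest neighbor has distance $D^*>0$, and put $\rho_B=\mathrm{DTW}_w(A,B)/D^*$ for each candidate $B$. The cascade returns an exact nearest neighbor in time*

$$
\tilde O\Big(w^\varepsilon\sum_B T(\rho_B)\Big).
$$

*Proof.* The smallest current bound never exceeds $D^*$. A bound with $\alpha=1$ is exact, so the returned candidate is a nearest neighbor.

If $B$ is selected with parameter $\alpha$, then $\mathrm{DTW}_w(A,B)/\alpha\le D^*$, and so $\alpha\ge\rho_B$. Each of its $O(\log w)$ recomputations therefore uses a parameter of at least $\rho_B/2$, and takes time $\tilde O(w^\varepsilon T(\rho_B))$. Its initial bound takes time $\tilde O(w^\varepsilon\ell)$. ∎

## 8. Conclusions

For lower bounds computed from pairwise distances, guaranteeing tightness $1/\alpha$ costs $T(\alpha)$, up to logarithms and an arbitrarily small power of $\alpha$. This holds for every length, window and exponent $p\ge1$. For squared costs, the best guarantee in nearly linear time falls as $1/w$ until $w$ reaches $\ell^{2/3}$. Enlarging the window further does not weaken it.

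Two questions remain. First, the limit does not cover algorithms that use the coordinates of univariate series, or those that may occasionally overestimate. For univariate series with squared costs and no window, Theorem 2 and Wang's conditional result [11] place the best deterministic approximation exponent in almost-linear time between $1/3$ and $2/3$. Second, the constant $\gamma$ grows very quickly as $\varepsilon$ decreases. A simpler construction of the networks would be needed before LB_Box could compete with envelope bounds in practice.
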